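# MODERATE DEVIATIONS FOR EMPIRICAL MEASURES IN WASSERSTEIN DISTANCE: A PHASE TRANSITION AT THE SOBOLEV EXPONENT

Claude

*Autonomous unpublished manuscript*

Let $L_n$ be the empirical measure of $n$ i.i.d. points whose law $\mu$ has a positive $C^1$ density on the flat torus of dimension $d\ge3$. For every $1\le p<\infty$ we prove the large deviation principle for $W_p(\mu,L_n)/\tau_n$, with a variational formula for the rate function, at the scale $\tau_n=n^{-1/d}$ of the mean and at all scales $n^{-1/d}\ll\tau_n\ll1$. The answer changes at $p_*=2d/(d-2)$. For $p>p_*$ the Gaussian speed $n\tau_n^2$ is replaced by $n\tau_n^{dp/(d+p)}$, the rate is given by the best constant in a transport-entropy inequality on $\mathbb R^d$, and the excess cost is spent in a single small ball where the density is nearly minimal. For $p=p_*$ the formula contains both the Gaussian and the localized mechanism.

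*AMS subject classifications.* 60F10, 60D05, 49Q22.

*Key words and phrases.* Moderate deviations, empirical processes, optimal matching, concentration-compactness, extra head schemes.

## 1. Introduction and main results

Let $X_1,X_2,\dots$ be independent r.v.'s with common law $\mu$, and put $L_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. For a class of functions $\mathfrak F$ write $\|\nu\|_{\mathfrak F}=\sup_{u\in\mathfrak F}|\nu(u)|$. Suppose that $\mathfrak F$ is countable and uniformly bounded, and that $n^{-1/2}\ll\tau_n\ll1$. Wu [25] proved that $(L_n-\mu)/\tau_n$ satisfies the large deviation principle (LDP) in $\ell_\infty(\mathfrak F)$, with speed $n\tau_n^2$ and the Gaussian rate function, if and only if

(a) $\mathfrak F$ is totally bounded in $L^2(\mu)$, and

(b) $\|L_n-\mu\|_{\mathfrak F}/\tau_n\to0$ in probability.

Here "speed $v_n$" refers to the normalization $v_n^{-1}\log\mathbb P$, and rate functions have compact level sets.

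This leaves the question of what replaces the Gaussian estimate when (a) or (b) fails. We answer it for the optimal matching problem, where both can fail. Our setting is the following.

**(H1)** $d\ge3$, and $\mu=f\,dx$ on $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $f\in C^1$ and $f_0:=\min f>0$.

The scale $\tau=\tau_n$ satisfies one of

**(S1)** $\tau=n^{-1/d}$;

**(S2)** $\tau\to0$ and $n^{1/d}\tau\to\infty$.

Let $1\le p<\infty$, $1/p+1/q=1$ and $p_*=2d/(d-2)$. Writing $|x-y|$ for the distance on $\mathbb T$, we study

$$T_n:=\tau^{-p}W_p^p(\mu,L_n)=\tau^{-p}\min_\pi\int|x-y|^p\,d\pi, \tag{1.1}$$

where $\pi$ runs over the couplings of $\mu$ and $L_n$. For a function $u$ on $\mathbb T$ or $\mathbb R^d$ set

$$\partial_zu(x)=\frac{u(x+\tau z)-u(x)}{\tau},\qquad D_\tau u(x)=\sup_{z\in\mathbb R^d}\{\partial_zu(x)-|z|^p\}\ge0, \tag{1.2}$$

and let $D$ be the operator $D_\tau$ with $\tau=1$. Kantorovich duality reads

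$$T_n=\max_{u\in C(\mathbb T)}\{\tau^{-1}(L_n-\mu)(u)-\mu(D_\tau u)\}, \tag{1.3}$$

so $T_n$ is the supremum of a penalized empirical process. Condition (b) fails under (S1), because $W_p(\mu,L_n)$ is of order $n^{-1/d}$. As for (a), we shall see that the relevant maximizers in (1.3) lie in a ball of the Sobolev space $W^{1,q}$. Such a ball is totally bounded in $L^2$ exactly when $p<p_*$. Each of the two failures brings its own object into the rate function.

The first object describes the cost at the scale of neighbouring points. An *extra head scheme* [16] is a pair $(\Pi,Z)$, where $\Pi$ is a Poisson process of unit intensity on $\mathbb R^d$ and $Z$ is a random vector such that the translate $\Pi-Z$ has the law of $\Pi\cup\{0\}$. For $d\ge3$ there are schemes with all moments of $Z$ finite ([5], together with [16], Theorem 13). Call $Z$ *admissible* if

- under (S1), it belongs to a scheme and $\mathbb E|Z|^p<\infty$;
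- under (S2), it is a constant vector.

Define

$$H(x,\xi)=\sup_{Z\text{ admissible}}\mathbb E\big[f(x)^{-1/d}\,\xi\cdot Z-f(x)^{-p/d}|Z|^p\big],\qquad J(u)=\int H(x,\nabla u(x))\,d\mu, \tag{1.4}$$

and $t_0=-J(0)$. Thus $t_0=0$ under (S2), while under (S1)

$$t_0=\beta\int f^{1-p/d}dx,\qquad\beta=\inf_{\text{schemes}}\mathbb E|Z|^p .$$

The second object describes a local defect of the sample. Let $\eta(t)=t\log t-t+1$. For a bounded measurable $\rho\ge0$ on $\mathbb R^d$, equal to $1$ outside a compact set, put

$$\operatorname{Ent}(\rho)=\int\eta(\rho)\,dx,\qquad\mathcal W(\rho)=\sup_\varphi\int\big(\varphi\,(\rho-1)-D\varphi\big)\,dx, \tag{1.5}$$

where $\varphi$ runs over the Lipschitz functions with compact support. This is the dual form of the cost of transporting $dx$ to $\rho\,dx$. Let $C_*=C_*(d,p)$ be the best constant in the dilation invariant inequality

$$\mathcal W(\rho)\le C_*\operatorname{Ent}(\rho)^{1+p/d}, \tag{1.6}$$

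and let $\Gamma=C_*f_0^{-p/d}$. We shall prove that $0<C_*<\infty$ for $p\ge p_*$.

**THEOREM 1.** *Assume (H1) and either (S1) or (S2), and let $p>p_*$. Then $T_n$ satisfies the LDP on $\mathbb R$ with speed $n\tau_n^{dp/(d+p)}$ and rate function*

$$I(t)=\Big(\frac{t-t_0}{\Gamma}\Big)^{d/(d+p)}\quad(t\ge t_0),\qquad I(t)=+\infty\quad(t<t_0).$$

*In particular, the speed at the scale of the mean is $n^{d/(d+p)}$.*

For $p\le p_*$ and $a\ge0$ put, with $\sigma^2(u)=\operatorname{Var}_\mu(u)$,

$$\Psi_0(a)=\sup_{u\in W^{1,q}}\{\sqrt{2a}\,\sigma(u)-J(u)\}. \tag{1.7}$$

**THEOREM 2.** *Assume (H1) and either (S1) or (S2), and let $1\le p\le p_*$. Set*

$$\Psi(a)=\max_{0\le b\le a}\{\Psi_0(a-b)+\Gamma b^{1+p/d}\}\ \text{ if }p=p_*,\qquad\Psi=\Psi_0\ \text{ if }p<p_*.$$

*Then $T_n$ satisfies the LDP on $\mathbb R$ with speed $n\tau_n^2$ and rate function*

$$I(t)=\inf\{a\ge0:\Psi(a)\ge t\}\quad(t\ge t_0),\qquad I(t)=+\infty\quad(t<t_0). \tag{1.8}$$

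Above the scale of the mean these formulas simplify.

**COROLLARY 3.** *Assume (H1) and (S2). For $p\le p_*$ let $S$ be the best constant in $\sigma(u)\le S\|\nabla u\|_{L^q(\mu)}$. Then*

$$-\log\mathbb P\big(W_p(\mu,L_n)\ge\tau_n\big)\sim
\begin{cases}
n\tau_n^2/(2S^2), & p<p_*,\\[2pt]
n\tau_n^2\,\min\{1/(2S^2),\,\Gamma^{-2/p}\}, & p=p_*,\\[2pt]
n\,(\tau_n^p/\Gamma)^{d/(d+p)}, & p>p_*.
\end{cases}$$

**REMARKS.**

(i) For $p=1$, Corollary 3 is Wu's theorem for the Lipschitz class. Moderate deviations for matching costs were studied by Ganesh and O'Connell [12], Barthe and O'Connell [2] and Torrisi [22]. Deviations of fixed size are covered by Sanov's theorem in $W_p$ [24], and nonasymptotic upper bounds are given in [11]. Our main concern is the range $p\ge p_*$, where we know of no earlier determination of the rate function. The range $p<p_*$ comes out of the proof of the critical case.

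(ii) Under (S1) the theorems contain the law of large numbers $T_n\to t_0$. For this law, its variants and the constant $\beta$, see [7], [1], [14], [17], [18] and [19]. Concentration for large $p$ was established recently in [6] and [13], and the fluctuations for $p=2$ are studied in [9] and [10].

(iii) For $p=2$ under (S1), translating the schemes gives $H(x,\xi)=|\xi|^2/4-\beta f(x)^{-2/d}$. Hence $I(t)=\lambda_1(t-t_0)/2$ for $t\ge t_0$, where $\lambda_1$ is the spectral gap of $\mu$.

(iv) In Section 3 we show that for $p>p_*$ the deviation takes place in a single small ball.

## 2. Proofs of the main results

Put

$$\varepsilon=n^{-1/d},\qquad\ell=\tau^{p/(d+p)},\qquad w=\min(\tau^2,\ell^d),\qquad v_n=nw .$$

Then $w=\tau^2$ for $p\le p_*$ and $w=\ell^d$ for $p\ge p_*$. So $v_n$ is the speed in both theorems, $v_n\to\infty$ and $w\to0$. We take $n$ so large that $\varepsilon\le\tau\le1$. For $p\ge p_*$ we use the Sobolev exponent $s\in(1,2]$ defined by $1/s=1/q-1/d$. It satisfies

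$$(\tau/w)^s=1/w. \tag{2.1}$$

The norms $\|\cdot\|_r$ refer to Lebesgue measure. The letters $C,c$ denote positive constants independent of $n$.

For $p>p_*$ set $\Psi(a)=t_0+\Gamma a^{1+p/d}$, so that $I$ is always given by (1.8). We shall establish, for $a>0$,

$$\lim v_n^{-1}\log\mathbb P(T_n\le t)=-\infty\qquad\text{if }t<t_0, \tag{2.2}$$

$$\liminf v_n^{-1}\log\mathbb P(T_n>t)\ge-a\qquad\text{if }t<\Psi(a), \tag{2.3}$$

$$\limsup v_n^{-1}\log\mathbb P(T_n\ge t)\le-a\qquad\text{if }t>\Psi(a). \tag{2.4}$$

We first record some facts about $H$. The Poisson process is invariant under volume preserving affine maps, so these maps preserve admissibility. Hence the convex function $H(x,\cdot)$ is even, and $J(u)\ge J(0)=-t_0$. Translating a fixed centred admissible vector gives the first of the bounds

$$\sup_z\{\xi\cdot z-(|z|+C)^p\}\le H(x,\xi)\le\sup_z\{\xi\cdot z-|z|^p\},$$

and the second is obvious. By the Sobolev inequality, $\Psi_0$ is therefore finite for $p\le p_*$.

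Moreover, smooth $u$ suffice in (1.7). For $p>1$ this holds because $J$ is continuous on $W^{1,q}$. For $p=1$ we have $H(x,\xi)=f(x)^{-1/d}H_0(\xi)$, with $H_0$ convex, bounded on the closed unit ball and infinite outside it. We then mollify $u$ and apply Jensen's inequality.

### 2.1. The class of potentials

Let $\mathfrak F_n$ be the class of Lipschitz functions $u$ on $\mathbb T$ such that, for some $G\ge0$ with $\|G\|_q\le1$,

$$|\partial_zu(x)|\le|z|\,\big(G(x)+|z|^{p-1}\big)\quad\text{for all }x,z, \tag{2.5}$$

$$\|u\|_q\le1,\qquad\|u\|_\infty\le\tau/w,\qquad\|u\|_2^2\le\tau^2/w. \tag{2.6}$$

These classes are bounded in $W^{1,q}$ uniformly in $n$. Using (2.5) at a point where $G\le1$, we also get $\|u\|_\infty\le C\tau^{1-p}$.

The next lemma is deterministic. Its geometric step is a dual version of the $L^\infty$ estimate of Bouchitté, Jimenez and Rajesh [3].

**LEMMA 1.** *Suppose that $\|L_n-\mu\|_{\mathfrak F_n}\le K\tau$, and let $A=C(1+K)^p$ with $C=C(d,p,f)$. Then (1.3) has a maximizer $u$ with $\mu(u)=0$, $u\in A\mathfrak F_n$ and $T_n+\mu(D_\tau u)\le A$.*

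**PROOF.** By [23], Theorem 5.10, there is a maximizer $u=\tau^{1-p}\phi$ with $\mu(\phi)=0$ and

$$\phi(y)=\min_x\{\psi(x)+|x-y|^p\},\qquad\psi=\phi+D\phi. \tag{2.7}$$

Note that $D\phi=\tau^pD_\tau u$. Put $\mathcal E=1+\mu(D_\tau u)$. It suffices to prove that $u\in C\mathcal E^{1/q}\mathfrak F_n$. Indeed, (1.3) then gives $T_n+\mathcal E-1\le CK\mathcal E^{1/q}$, so that $\mathcal E\le(1+CK)^p$, and the lemma follows. For $p=1$ the function $u$ is 1-Lipschitz and the claim is clear. Let $p>1$.

Let $x_y$ attain the minimum in (2.7), and let $r=r(y)=|y-x_y|$. For every $x$ we have $\psi(x)\ge\phi(y)-|x-y|^p$ and $\phi(x)\le\psi(x_y)+|x-x_y|^p$. Therefore

$$D\phi(x)\ge r^p-|x-y|^p-|x-x_y|^p .$$

As $p>1$, the right side is at least $cr^p$ on a ball of radius $cr$ around a midpoint of $y$ and $x_y$. Thus $\int_{B(y,r)}(D\phi)^{1/p}\ge c_0r^{d+1}$ for some $c_0>0$. Define

$$R(x)=\sup\Big\{r\ge0:\int_{B(x,2r)}(D\phi)^{1/p}\ge c_0r^{d+1}\Big\}.$$

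If $r(y)\ge|x-y|$, then $B(y,r(y))\subset B(x,2r(y))$ and so $r(y)\le R(x)$. Hence $r(y)\le R(x)+|x-y|$ for all $x,y$. Also, (2.7) gives $\phi(y')-\phi(y)\le(r(y)+|y-y'|)^p-r(y)^p$. Applying this in both directions,

$$|\phi(y)-\phi(x)|\le p\,|x-y|\,\big(R(x)+2|x-y|\big)^{p-1}.$$

So (2.5) holds up to a constant factor with $G=(R/\tau)^{p-1}$.

The function $R$ is at most a constant times the Hardy-Littlewood maximal function of $(D\phi)^{1/p}$. This gives $\int R^p\le C\int D\phi$. Hölder's inequality in the definition of $R$ gives $\sup R^{d+p}\le C\int D\phi$. Consequently

$$\|G\|_q\le C\mathcal E^{1/q},\qquad\|G\|_\infty\le C\mathcal E^{1/q}(\ell/\tau)^{p-1}.$$

It remains to check (2.6). The first bound is Poincaré's inequality. For $p\ge2$ we split the usual potential estimate at distance $\ell$ and use $\tau=\ell^{1+d/p}$:

$$|u(x)|\le C\int\frac{G(y)\,dy}{|x-y|^{d-1}}\le C\ell\|G\|_\infty+C\ell^{1-d+d/p}\|G\|_q\le C\mathcal E^{1/q}\tau\ell^{-d}\le C\mathcal E^{1/q}\tau/w .$$

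For $p<2$ the computation made for $p=2$ applies, since $\|G\|_2\le\|G\|_q$, the quantity $(\ell/\tau)^{p-1}=\tau^{-d(p-1)/(d+p)}$ increases with $p$, and $w=\tau^2$ in both cases.

Finally, the $L^2$ bound is the Sobolev inequality when $p\le p_*$. When $p>p_*$ it follows from $\|u\|_2^2\le\|u\|_\infty^{2-s}\|u\|_s^s$, the Sobolev inequality and (2.1). $\square$

### 2.2. Conditioned samples

We need a martingale form of the classical dyadic estimate (compare [11]).

**LEMMA 2.** *Let $\xi_1,\dots,\xi_n$ be random measures adapted to a filtration $(\mathcal G_i)$, each equal to $0$ or to a unit point mass. Suppose that $\mathbb E(\xi_i\mid\mathcal G_{i-1})=\lambda_i\mu$ with $0\le\lambda_i\le K$. Put*

$$M=\frac1n\sum_i(\xi_i-\lambda_i\mu),\qquad m=\frac1n\sum_i\mathbb E\,\mu(\lambda_i).$$

*There is a random function $N\ge0$ with $\mathbb E\|N\|_{2p}\le C_K$ and $\mathbb E\|N\|_1\le C\sqrt m$ such that*

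$$|M(u)|\le\varepsilon\int N\,(G+|u|)\,dx \tag{2.8}$$

*whenever $u$ is Lipschitz and $|u(y)-u(x)|\le|x-y|\,G(x)$ for $|x-y|\le\varepsilon$.*

**PROOF.** Let $Q_k(x)$ be the dyadic cube of side $2^{-k}$ containing $x$, and let $k_0$ be the first generation whose cubes have diameter at most $\varepsilon$. Write $u_Q$ for the average of $u$ on $Q$. If $Q'$ is a child of generation $k$ of $Q$, Poincaré's inequality gives $|u_{Q'}-u_Q|\le C2^{-k}|Q|^{-1}\int_QG$. On a cube $Q$ of generation $k_0$ we have $|u-u_Q|\le\varepsilon|Q|^{-1}\int_QG$. Telescoping yields (2.8) with

$$N(x)=\frac{|M(\mathbb T)|}{\varepsilon}+C\sum_{k=1}^{k_0}\frac{2^{-k}}{\varepsilon}\sum_{Q'\text{ child of }Q_{k-1}(x)}\frac{|M(Q')|}{|Q'|}+\frac{|M|(Q_{k_0}(x))}{|Q_{k_0}(x)|}.$$

By Burkholder's inequality ([4], Theorem 21.1), the $L^{2p}$ norm of a martingale with increments bounded by 1 and predictable quadratic variation at most $V$ is at most $C(\sqrt V+1)$. All our cubes satisfy $n|Q|\ge c$, so $nM(Q)$ has $L^{2p}(\mathbb P)$ norm at most $C_K(n|Q|)^{1/2}$. The term of generation $k\ge0$ in $N(x)$ therefore has norm at most $C_K(2^k\varepsilon)^{d/2-1}$. These bounds have a bounded sum because $d\ge3$. For the last term use $|M|(Q)\le M(Q)+C_K|Q|$.

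For the $L^1$ bound, the cubes of generation $k$ satisfy $\sum_Q\mathbb EM(Q)^2\le m/n$. By the Cauchy-Schwarz inequality, the term of generation $k$ has mean integral at most $C(2^k\varepsilon)^{d/2-1}\sqrt m$. The last term has mean integral at most $2m\le2\sqrt m$. $\square$

Since $\varepsilon\le\tau$, (2.8) applies to $u\in\mathfrak F_n$ with $G+1$ in place of $G$. Hölder's inequality and interpolation between $L^1$ and $L^{2p}$ give

$$\|M\|_{\mathfrak F_n}\le C\varepsilon\|N\|_p,\qquad\mathbb E\|M\|_{\mathfrak F_n}\le C_K\,\varepsilon\,m^{1/(4p-2)}. \tag{2.9}$$

The next lemma shows that, as far as $\mathfrak F_n$ can tell, a conditioned sample is an ordinary sample plus a shift of small entropy. It combines Marton's coupling [21] with the averaging of conditional laws used by Dupuis and Ellis [8].

**LEMMA 3.** *Let $A_n\subset\mathbb T^n$ satisfy $\mu^{\otimes n}(A_n)\ge e^{-av_n}$. One can construct $(X_i)_{i\le n}$ with law $\mu^{\otimes n}(\cdot\mid A_n)$, an i.i.d. sample $(Y_i)_{i\le n}$ of law $\mu$, and a random bounded probability density $\rho_n$ with respect to $\mu$, such that*

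$$\mathbb E\,\mu(\eta(\rho_n))\le aw,\qquad\mathbb E\,\#\{i:X_i\ne Y_i\}=o(n),$$

*and the empirical measures of the two samples satisfy*

$$\mathbb E\,\|L_n^X-L_n^Y-(\rho_n-1)\mu\|_{\mathfrak F_n}=o(\tau). \tag{2.10}$$

**PROOF.** Let $\rho_{n,i}$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$. It is a bounded function, because the joint density is bounded. The chain rule for relative entropy gives $\sum_i\mathbb E\mu(\eta(\rho_{n,i}))\le av_n$. Put $\rho_n=n^{-1}\sum_i\rho_{n,i}$. The first assertion follows by convexity.

Given the past, draw $(X_i,Y_i)$ from a maximal coupling of $\rho_{n,i}\mu$ and $\mu$. Then the $Y_i$ are i.i.d., and $n^{-1}\sum_i\mathbb P(X_i\ne Y_i)\le\sqrt{aw}$ by the inequalities of Pinsker and Jensen.

Fix $K>e$ and write $\delta_{X_i}-\delta_{Y_i}=\xi_i^1+\xi_i^2-\xi_i^3$ as follows. If $X_i=Y_i$, all three terms vanish. Otherwise $\xi_i^3=\delta_{Y_i}$, and $\delta_{X_i}$ is counted in $\xi_i^1$ if $\rho_{n,i}(X_i)\le K$ and in $\xi_i^2$ if not. The conditional intensities are

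$$(\rho_{n,i}-1)^+1_{\{\rho_{n,i}\le K\}},\qquad(\rho_{n,i}-1)1_{\{\rho_{n,i}>K\}},\qquad(1-\rho_{n,i})^+ .$$

The measure in (2.10) equals $M^1+M^2-M^3$, where $M^j$ is the compensated average of the $\xi_i^j$. By (2.9), $M^1$ and $M^3$ contribute $o(\varepsilon)$. For $t>K$ we have $t-1\le\eta(t)/(\log K-1)$. Together with $\|u\|_\infty\le\tau/w$, this gives

$$\mathbb E\|M^2\|_{\mathfrak F_n}\le\frac{2a\tau}{\log K-1}.$$

Let $n\to\infty$ and then $K\to\infty$. $\square$

To control the shift, put $g_n=(\rho_n-1)/\tau$ and $\eta^*(t)=e^t-1-t$. Young's inequality gives, for $\theta>0$ and any function $F$,

$$|g_nF|\le\frac{\eta(\rho_n)+\eta^*(\theta w|F|/\tau)}{\theta w}.$$

Taking $\theta=1$ and using (2.6),

$$\sup_{u\in\mathfrak F_n}\mu(|g_nu|)\le w^{-1}\mu(\eta(\rho_n))+C. \tag{2.11}$$

Next suppose that $\|F_n\|_\infty=O(\tau/w)$ and $(\sqrt w/\tau)F_n\to F$ in $L^2$. Then $w|F_n|/\tau$ is bounded and tends to $0$ in measure, so $\eta^*(\theta w|F_n|/\tau)/(\theta w)\to\theta F^2/2$ in $L^1$. Optimizing in $\theta$, we obtain for any sets $S_n$

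$$\limsup\int_{S_n}|g_nF_n|\,d\mu\le\sqrt{2b}\,\|F\|_{L^2(\mu)}\quad\text{if }\ \limsup\frac1w\int_{S_n}\eta(\rho_n)\,d\mu\le b<\infty. \tag{2.12}$$

### 2.3. Homogenization

We realize the r.v.'s attached to the different values of $n$ on one probability space, enlarged when necessary. We say that a statement holds *typically* if every sequence of integers has a subsequence such that, with probability 1, the statement is true along it and along all its further subsequences. Countably many convergences in probability hold typically as ordinary convergences.

**LEMMA 4.** *Let $L_n^Y$ be the empirical measure of $n$ i.i.d. points of law $\mu$. The following holds typically. If $u_n\in A\mathfrak F_n$ for a constant $A$, $u_n\to u$ in $L^q$ and $\mu(B_n)\to0$, then*

$$\limsup\Big\{\tau^{-1}(L_n^Y-\mu)(u_n)-\int_{B_n^c}D_\tau u_n\,d\mu\Big\}\le-J(u).$$

**PROOF.** Let $\Theta$ be a $C^1$ diffeomorphism of $\mathbb T$ carrying $dx$ to $\mu$, lifted to $\mathbb R^d$. One may take the inverse of the triangular map formed by the conditional distribution functions of the coordinates. Write $\hat F=F\circ\Theta$. Then $\partial_z\hat u_n(x)=\partial_{z'}u_n(\Theta x)$ with $z'=\partial_z\Theta(x)$ and $|z'|\le C|z|$. Therefore

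$$\partial_z\hat u_n\le(D_\tau u_n)\circ\Theta+|\partial_z\Theta|^p,\qquad|\partial_z\hat u_n|\le C|z|(\hat G_n+|z|^{p-1}), \tag{2.13}$$

with $\hat G_n$ bounded in $L^q$.

*Step 1: a transport representation.* Under (S1) let $\Lambda_n=n^{-1}\sum_{i\le n'}\delta_{\Theta^{-1}Y_i}$, where the sample is extended to an infinite one and $n'$ is an independent Poisson variable of mean $n$. Under (S2) let $\Lambda_n$ be Lebesgue measure. In both cases

$$\tau^{-1}\sup_{F\in\mathfrak F_n}|\Lambda_n(\hat F)-L_n^Y(F)|\to0\quad\text{in probability}.$$

Under (S2) this follows from (2.9). Under (S1) apply (2.9), given $n'$, to the $|n'-n|$ points added or removed, and note that $|n'-n|/n$ is of order $n^{-1/2}=o(\tau)$.

Fix an admissible $Z$ and a smooth $\chi\ge0$ supported in a ball of radius $1/4$, which we regard as a ball of $\mathbb R^d$. We claim that there are random probability measures $\kappa_x$, $x\in\mathbb R^d$, forming a stationary ergodic field in the variable $x/\tau$, whose mean is the law of $Z$, such that

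$$\Lambda_n(F)=\iint F(x+\tau z)\,\kappa_x(dz)\,dx \tag{2.14}$$

for all continuous $F$ supported in the ball. Under (S2) take $\kappa_x=\delta_Z$.

Under (S1) let $\kappa(\Pi,\cdot)$ be the conditional law of $Z$ given $\Pi$. For measurable $\Phi,F\ge0$, stationarity, the definition of a scheme and the Mecke formula give

$$\begin{aligned}
\mathbb E\Big[\Phi(\Pi)\iint F(x+z)\,\kappa(\Pi-x,dz)\,dx\Big]&=\int F(y)\,\mathbb E\Phi(\Pi-Z+y)\,dy\\
&=\int F(y)\,\mathbb E\Phi(\Pi\cup\{y\})\,dy=\mathbb E\Big[\Phi(\Pi)\sum_{y\in\Pi}F(y)\Big].
\end{aligned}$$

So the kernel transports Lebesgue measure onto $\Pi$ almost surely (compare [16], Theorem 16). In the ball, the atoms of $\Lambda_n$ are those of $\tau\Pi$ for a unit Poisson process $\Pi$. Hence $\kappa_x=\kappa(\Pi-x/\tau,\cdot)$ satisfies (2.14).

*Step 2: the local estimate.* Let $U$ be the 1-neighbourhood of the ball, and put

$$e_n(x)=\int|z|^p\kappa_x(dz),\qquad j_n(x)=\int_{|z|\le1/\tau}z\,\kappa_x(dz).$$

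The following hold typically:

1. $\tau^{-p}\iint_{|z|>1/\tau}(\chi(x)+\chi(x+\tau z))\,\kappa_x(dz)\,dx\to0$;
2. $\int_U\int\min(1,\tau|z|)\,|z|^p\,\kappa_x(dz)\,dx\to0$;
3. $\iint\chi\,|\partial_z\Theta|^p\,\kappa_x(dz)\,dx\to\int\chi(x)\,\mathbb E|\Theta'(x)Z|^p\,dx$;
4. $(e_n)$ is uniformly integrable on $U$, and $j_n\to\mathbb EZ$ weakly in $L^p(U)$.

In 1 and 2 the expectations tend to $0$, because $\mathbb E|Z|^p<\infty$. In 3, dominated convergence lets us replace $\partial_z\Theta$ by $\Theta'z$. We then approximate $\Theta'$ by step functions and apply the mean ergodic theorem. For 4, apply that theorem to $(e_n-k)^+$ for each integer $k\ge0$, and to $j_n$ tested against a countable dense set of continuous functions.

By (2.14),

$$\tau^{-1}(\Lambda_n-dx)(\chi\hat u_n)=\iint\partial_z(\chi\hat u_n)(x)\,\kappa_x(dz)\,dx .$$

The part $|z|>1/\tau$ tends to $0$, by 1 and the bound $\|u_n\|_\infty\le C\tau^{1-p}$. In the remaining part only $x\in U$ contributes, and

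$$\partial_z(\chi\hat u_n)=\chi\,\partial_z\hat u_n+\hat u_n\,z\cdot\nabla\chi+O\Big(\min(1,\tau|z|)\,|z|\,\big(|\hat u_n|+\hat G_n+|z|^{p-1}\big)\Big).$$

The last term is negligible by 2 and Hölder's inequality. By 4, the integral of the middle term tends to $\int\hat u\,\nabla\chi\cdot\mathbb EZ=-\int\chi\,\nabla\hat u\cdot\mathbb EZ$. For the first term we use the first bound in (2.13) outside $\Theta^{-1}B_n$, and the second bound on $\Theta^{-1}B_n$. The latter set contributes $o(1)$, by Hölder's inequality and the uniform integrability of $e_n$. With 3 we obtain

$$\limsup\Big\{\tau^{-1}(\Lambda_n-dx)(\chi\hat u_n)-\int_{\Theta^{-1}B_n^c}\chi\,(D_\tau u_n)\circ\Theta\,dx\Big\}\le-\int\chi\,h_Z\,dx, \tag{2.15}$$

where $h_Z(x)=\mathbb E[\nabla u(\Theta x)\cdot\Theta'(x)Z-|\Theta'(x)Z|^p]$. By addition, (2.15) holds for any fixed smooth $\chi\ge0$ on $\mathbb T$.

*Step 3: optimization.* Choose admissible $Z_1,Z_2,\dots$ whose laws are $W_p$-dense among the admissible laws. The matrix $f(\Theta x)^{1/d}\Theta'(x)$ preserves volume, so $\sup_kh_{Z_k}(x)=H(\Theta x,\nabla u(\Theta x))$.

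For each $m$ choose a countable, uniformly dense family of smooth partitions of unity $(\chi_1,\dots,\chi_m)$. These choices do not depend on $(u_n)$ or $(B_n)$, and they involve only countably many conditions 1–4. Summing (2.15) over the pairs $(\chi_k,Z_k)$ bounds the upper limit in the lemma by $-\sum_k\int\chi_kh_{Z_k}dx$. The infimum over the partitions is $-\int\max_{k\le m}h_{Z_k}dx$, which decreases to $-J(u)$ as $m\to\infty$. $\square$

Conversely, local limits of couplings are schemes.

**LEMMA 5.** *Suppose that $(X_i)_{i\le n}$ differs from an i.i.d. sample $(Y_i)_{i\le n}$ of law $\mu$ in $o(n)$ places, in probability. The following holds typically. Let $\pi_n$ be laws of pairs $(x,z)\in\mathbb T\times\mathbb R^d$ such that $x$ has law $\mu$, $x+\tau z$ has law $L_n^X$, and $\int|z|^pd\pi_n$ is bounded. Then, for every smooth $u$ with $J(u)<\infty$ and all $k_n\to\infty$,*

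$$\limsup\int_{|z|\le k_n}\big(z\cdot\nabla u(x)-|z|^p\big)\,d\pi_n\le J(u).$$

**PROOF.** Under (S2) the integrand is at most $H(x,\nabla u(x))$, which is nonnegative, and we are done. Assume (S1).

Extend the sample $X$ periodically, and let $\omega_n(x)$ be the configuration $\{(X_i-x)/\tau\}$, viewed as a counting measure with the vague topology. Let $\Pi_x$ denote a Poisson process of constant intensity $f(x)$. We claim that, in probability:

- the law of $(x,\omega_n(x))$ under $\mu$ tends weakly to that of $(x,\Pi_x)$ with $x\sim\mu$;
- the law of $(y,\omega_n(y))$ under $L_n^X$ tends weakly to that of $(x,\Pi_x\cup\{0\})$ with $x\sim\mu$.

It is enough to test countably many bounded continuous functions, each depending on the configuration in some ball $B(0,K)$ only. For the sample $Y$, the means converge by the Poisson limit theorem, and the variances are $O(1/n)$ by the Efron-Stein inequality.

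To pass to $X$, consider the dyadic cubes $Q$ of generation $k_0$ from Lemma 2. Let $\Omega_n$ be the union of those within distance $K\tau$ of a point $X_i$ or $Y_i$ with $X_i\ne Y_i$. It consists of $o(n)$ cubes, so $\mu(\Omega_n)\to0$. Since $\mathbb E\sum_QL_n^Y(Q)^2\le C/n$, the Cauchy-Schwarz inequality gives $L_n^Y(\Omega_n)\to0$, and then $L_n^X(\Omega_n)\to0$. Outside $\Omega_n$ the test function takes the same value for both samples. This proves the claim.

Fix an outcome and a subsequence for which both convergences hold. The laws of $(x,z,\omega_n(x))$ under $\pi_n$ are tight. Let $(x,z,\omega)$ follow one of their limit points. We have $\omega_n(x+\tau z)=\omega_n(x)-z$, and translation is jointly continuous. So, given $x$, the configuration $\omega$ has the law of $\Pi_x$ and $\omega-z$ has the law of $\Pi_x\cup\{0\}$. By Fatou's lemma $\mathbb E|z|^p<\infty$. Hence $f(x)^{1/d}z$ is admissible, given $x$, and

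$$\mathbb E\big[z\cdot\nabla u(x)-|z|^p\,\big|\,x\big]\le H(x,\nabla u(x)).$$

The integrand is continuous, and it is nonpositive for large $|z|$. (For $p=1$, $J(u)<\infty$ forces $|\nabla u|\le1$.) The lemma follows by weak convergence. $\square$

### 2.4. Lower bounds

**PROOF OF (2.2) AND (2.3).** Let $f(x_0)=f_0$. Take $u$ smooth with $J(u)<\infty$, and $\varphi$ Lipschitz with compact support in $\mathbb R^d$. We require $\varphi=0$ if $p<p_*$ and $u=0$ if $p>p_*$. Put

$$\varphi_n(x)=\tau\ell^{-d}\varphi\big((x-x_0)/\ell\big).$$

Since $\tau^p=\ell^{d+p}$, for large $n$ we have $D_\tau\varphi_n=\ell^{-d}(D\varphi)((\cdot-x_0)/\ell)$. Hence $\mu(D_\tau\varphi_n)\to f_0\int D\varphi$. For $\gamma>0$ consider the event

$$E_n=\Big\{\tau^{-1}(L_n-\mu)(u+\varphi_n)\ge t+J(u)+f_0\int D\varphi+\gamma\Big\}.$$

We claim that

$$\lim v_n^{-1}\log\mathbb P(E_n\cap\{T_n\le t\})=-\infty. \tag{2.16}$$

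If not, Lemmas 3 and 5 provide, along a subsequence, configurations in $E_n\cap\{T_n\le t\}$ for which the conclusion of Lemma 5 holds. Let $\pi_n$ represent an optimal coupling, so that

$$\int|z|^pd\pi_n=T_n,\qquad\tau^{-1}(L_n-\mu)(u+\varphi_n)=\int(\partial_zu+\partial_z\varphi_n)\,d\pi_n .$$

Choose $k_n\to\infty$ with $\tau k_n^2\to0$ and $\tau k_n/\ell\to0$.

On $\{|z|\le k_n\}$ we have $\partial_zu=z\cdot\nabla u+o(1)$ uniformly. There $|\partial_z\varphi_n|\le C\tau k_n\ell^{-d-1}$, and $\partial_z\varphi_n$ vanishes unless $|x-x_0|\le C\ell$. By Lemma 5, this part of the integral is at most $\int_{|z|\le k_n}|z|^pd\pi_n+J(u)+o(1)$.

On $\{|z|>k_n\}$, if $p>1$, the term $\partial_zu$ contributes $O(k_n^{1-p})$, and $\partial_z\varphi_n\le D_\tau\varphi_n+|z|^p$. If $p=1$, then $\varphi_n=0$ and $\partial_zu\le|z|$. In both cases this part is at most $\int_{|z|>k_n}|z|^pd\pi_n+f_0\int D\varphi+o(1)$.

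The sum of the two bounds contradicts the definition of $E_n$, and (2.16) is proved. Taking $u=\varphi=0$ and $\gamma=t_0-t$ gives (2.2).

We now bound $\mathbb P(E_n)$ from below by a change of measure. Let $g$ be smooth with $\mu(g)=0$, and let $\rho$ be as in (1.5). We require $\rho=1$ if $p<p_*$ and $g=0$ if $p>p_*$. Define the probability measure

$$d\nu_n=c_n(1+\tau g)\,\rho\big((\cdot-x_0)/\ell\big)\,d\mu,\qquad c_n=1+O(w).$$

Write $h(\cdot\,;\cdot)$ for relative entropy. Expanding $\eta$ near $1$ away from $x_0$, and rescaling near $x_0$, we find

$$w^{-1}h(\nu_n;\mu)\to\tfrac12\mu(g^2)+f_0\operatorname{Ent}(\rho)=:a .$$

Under $\nu_n^{\otimes n}$, the variable $\tau^{-1}(L_n-\mu)(u+\varphi_n)$ has variance $O(1/v_n)$, and its mean tends to $\mu(gu)+f_0\int\varphi(\rho-1)$. Suppose that

$$t<\mu(gu)-J(u)+f_0\int\big(\varphi(\rho-1)-D\varphi\big)\,dx. \tag{2.17}$$

Then $\nu_n^{\otimes n}(E_n)\to1$ for small $\gamma$. The entropy inequality

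$$\log\mathbb P(E_n)\ge-\frac{n\,h(\nu_n;\mu)+\log2}{\nu_n^{\otimes n}(E_n)}$$

and (2.16) give $\liminf v_n^{-1}\log\mathbb P(T_n>t)\ge-a$.

For fixed $a$, the supremum of the right side of (2.17) is $\Psi(a)$. To see this, take $g$ proportional to $u-\mu(u)$, and note that a dilation of $\rho$ by $\lambda$ multiplies $\operatorname{Ent}(\rho)$ by $\lambda^d$ and $\mathcal W(\rho)$ by $\lambda^{d+p}$. This proves (2.3), whether or not $C_*$ is finite. $\square$

**PROOF THAT $0<C_*<\infty$ FOR $p\ge p_*$.** We have $\int D(\lambda\varphi)=O(\lambda^q)$ as $\lambda\downarrow0$, and $q>1$. So $\mathcal W(\rho)>0$ unless $\rho=1$ a.e., and $C_*>0$.

For finiteness we deduce a transport inequality from a deviation bound, as in [15]. If $C_*=\infty$, then (2.3) gives, for every $t$, $\mathbb P(T_n>t)\ge e^{-v_n}$ for large $n$. Apply Lemma 3 to this event. By (2.9), (2.10) and (2.11), $\limsup\tau^{-1}\mathbb E\|L_n^X-\mu\|_{\mathfrak F_n}$ is bounded independently of $t$. Lemma 1 then bounds $t$, a contradiction. $\square$

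### 2.5. The upper bound

For $p\ge p_*$ we split the optimal potential into a part that is compact in $L^2$ and a part that concentrates, in the spirit of Lions [20].

**PROOF OF (2.4).** Let $A_n\subset\{T_n\ge t\}$ satisfy $\mathbb P(A_n)\ge e^{-a_1v_n}$ for infinitely many $n$, where $a_1<a$. We must show that $t\le\Psi(a)$.

Apply Lemma 3, and let $N_n$ be the function of Lemma 2 for $M=L_n^Y-\mu$. Pass to a subsequence along which, almost surely, the norm in (2.10) is $o(\tau)$ and the conclusion of Lemma 4 holds. Apply Fatou's lemma to $w^{-1}\mu(\eta(\rho_n))+c\|N_n\|_{2p}$, with $c$ small. We can then fix an outcome and a further subsequence for which, in addition,

$$(X_i)_{i\le n}\in A_n,\qquad\mu(\eta(\rho_n))\le aw,\qquad\sup_n\|N_n\|_{2p}<\infty .$$

The rest of the argument is deterministic. We pass to further subsequences freely, and constants may depend on the outcome.

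By (2.9) and (2.11), $\|L_n^X-\mu\|_{\mathfrak F_n}=O(\tau)$. Lemma 1 gives centred maximizers $u_n\in A\mathfrak F_n$ with $\mu(D_\tau u_n)\le A$. By compactness we may assume that $u_n\to u$ in $L^q$, with $u\in W^{1,q}$ and $\mu(u)=0$. Then

$$t\le T_n=\tau^{-1}(L_n^Y-\mu)(u_n)-\mu(D_\tau u_n)+\mu(g_nu_n)+o(1). \tag{2.18}$$

If $p<p_*$, then $u_n\to u$ in $L^2$ by the Rellich theorem. Lemma 4 and (2.12) give $t\le-J(u)+\sqrt{2a}\,\sigma(u)\le\Psi(a)$. From now on let $p\ge p_*$.

*Step 1: truncation.* For a sequence $K_n\to\infty$ put

$$u_n'=(u_n\wedge K_n)\vee(-K_n),\qquad u_n''=u_n-u_n',\qquad S_n=\{|u_n|>K_n\}.$$

If $p=p_*$, then $u\in L^2$, and we let $K_n$ grow so slowly that $u_n'\to u$ in $L^2$. If $p>p_*$, we take any $K_n\to\infty$ with $K_n=o(\tau/w)$. Then $\|u_n'\|_2^2\le CK_n^{2-s}=o(\tau^2/w)$ by (2.1).

We may assume that $w^{-1}\int_{S_n}\eta(\rho_n)\,d\mu\to b\in[0,a]$. Apply (2.12) on $S_n$ to $u_n'1_{S_n}$, for which the limit $F$ is $0$, and on $S_n^c$ to $u_n'$. We find that $\limsup\mu(g_nu_n')$ is at most $\sqrt{2(a-b)}\,\sigma(u)$ if $p=p_*$, and at most $0$ if $p>p_*$.

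Next let

$$B_n=\{|u_n|>K_n/2\}\cup\{D_\tau u_n>K_n/(2\tau)\},$$

so that $\mu(B_n)\to0$. We claim that $D_\tau u_n''\le1_{B_n}D_\tau u_n$. Since $u_n''$ is a nondecreasing 1-Lipschitz function of $u_n$, we have $D_\tau u_n''\le D_\tau u_n$. Suppose that $|u_n(x)|\le K_n/2$ and $D_\tau u_n''(x)>0$. Then $u_n(x+\tau z)-K_n>\tau|z|^p$ for some $z$, so $D_\tau u_n(x)>K_n/(2\tau)$. This proves the claim.

Put $V(F)=\mu(g_nF)-\mu(D_\tau F)$. From (2.18) and Lemma 4 we obtain

$$t\le\begin{cases}\Psi_0(a-b)+V(u_n'')+o(1),&p=p_*,\\ t_0+V(u_n'')+o(1),&p>p_*.\end{cases} \tag{2.19}$$

*Step 2: the concentrating part.* By the Hölder, Markov and Sobolev inequalities,

$$\|u_n''\|_q\le|S_n|^{1/d}\|u_n\|_s\le CK_n^{-s/d}.$$

Choose $r\to0$, depending on $n$, with $1/r$ an integer and

$$r/\ell\to\infty,\qquad rK_n^{s/d}\to\infty. \tag{2.20}$$

Divide $\mathbb T$ into cubes $Q$ of side $r$, and fix a small $\gamma>0$. Let $\chi$ be an $r$-periodic function with values in $[0,1-\gamma]$ and Lipschitz constant at most $C_\gamma/r$, which vanishes within distance $\gamma r$ of the faces and equals $1-\gamma$ beyond distance $2\gamma r$. The mean of $1-\chi$ is $O(\gamma)$. Averaging over translations of the grid and using (2.11), we can place the grid so that $\mu(|g_nu_n''|(1-\chi))\le C\gamma$. Moreover,

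$$\partial_z(\chi u_n'')=\chi(\cdot+\tau z)\,\partial_zu_n''+u_n''\,\partial_z\chi\le(1-\gamma)\big(D_\tau u_n''+|z|^p\big)+C_\gamma|u_n''|\,|z|/r .$$

Hence $D_\tau(\chi u_n'')\le D_\tau u_n''+C_\gamma|u_n''/r|^q$, and the last term has integral $o(1)$ by (2.20).

Put $u^Q=1_Q\chi u_n''$. All these functions are bounded by $A\tau/w$. So only jumps of length $\tau|z|\le\tau(2A/w)^{1/p}=C\ell$ matter in (1.2), and $C\ell<\gamma r$ for large $n$. It follows that $D_\tau u^Q=1_QD_\tau(\chi u_n'')$, whether we regard $u^Q$ as a function on $\mathbb T$ or as a compactly supported function on $\mathbb R^d$. Therefore

$$V(u_n'')\le\sum_QV(u^Q)+C\gamma+o(1). \tag{2.21}$$

Let $f_Q=\inf_Qf$ and $b_Q=w^{-1}\int_{Q\cap S_n}\eta(\rho_n)\,d\mu$. Apply (1.6) with $\varphi=\tau^{p-1}u^Q$, and with $\rho$ equal to $\rho_n$ on $Q\cap S_n$ and to $1$ elsewhere. Since $\operatorname{Ent}(\rho)\le wb_Q/f_Q$ and $w^{1+p/d}=\tau^p$, we get

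$$\int(g_nu^Q-D_\tau u^Q)\,dx\le C_*(b_Q/f_Q)^{1+p/d}.$$

As $f_Q\le f\le f_Q+Cr$ on $Q$, this gives

$$V(u^Q)\le C_*(b_Q/f_Q)^{p/d}\,b_Q+Cr\,\mu(|g_nu^Q|). \tag{2.22}$$

The last terms have sum $O(r)$ by (2.11), and $\sum_Qb_Q\to b$. Letting $n\to\infty$ and then $\gamma\to0$, we obtain $\limsup V(u_n'')\le\Gamma b^{1+p/d}$. With (2.19) this gives $t\le\Psi(a)$. $\square$

**PROOF OF THEOREMS 1 AND 2.** The function $y\mapsto\Psi(y^2)$ on $[0,\infty)$ is finite, nondecreasing and unbounded, and it equals $t_0$ at $0$. It is also convex. For $p=p_*$ this is seen by writing $b=\theta y^2$ with $0\le\theta\le1$, and in the other cases it is immediate. Hence $I$ is positive, continuous, strictly increasing and unbounded on $(t_0,\infty)$, and $I(t_0)=0$. In particular its level sets are compact.

By (2.3) and (2.4),

$$\lim v_n^{-1}\log\mathbb P(T_n\ge t)=-I(t)\qquad\text{for all }t>t_0. \tag{2.23}$$

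Together with (2.2), this gives the upper bound for closed sets, and it shows that $T_n\to t_0$ in probability. The latter is the lower bound at $t_0$. The lower bound at $t>t_0$ follows by subtracting (2.23) at two nearby points, since $I$ is strictly increasing. $\square$

**PROOF OF COROLLARY 3.** Under (S2), $J(u)=\sup_{y\ge0}\{y\|\nabla u\|_{L^q(\mu)}-y^p\}$. By convex duality, $\Psi_0(a)=(2aS^2)^{p/2}$. If $p=p_*$, then $1+p/d=p/2>1$, so the maximum defining $\Psi$ is attained at $b=0$ or $b=a$. Now take $t=1$ in (2.23). $\square$

## 3. Localization above the Sobolev exponent

The exponent $1+p/d$ in (2.22) exceeds 1, so one defect produces more cost than several defects with the same total entropy. This leads to the following description of the conditioned sample. Recall that $\ell=\tau^{p/(d+p)}$. At the scale of the mean, a ball of radius $\ell$ typically holds only about $n^{d/(d+p)}$ of the $n$ points.

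**THEOREM 4.** *Assume (H1) and either (S1) or (S2), and let $p>p_*$. Let $t>t_0$ and $\zeta>0$, and let $r_n\to0$ with $r_n/\ell\to\infty$. Conditionally on $T_n\ge t$, the following hold with probability tending to 1:*

*(i) $T_n\le t+\zeta$;*

*(ii) there is a ball $B$ of radius $r_n$, with $f\le f_0+\zeta$ at its centre, such that every coupling $\pi$ of $\mu$ and $L_n$ satisfies*

$$\tau^{-p}\int_{\{x\in B\text{ or }y\in B\}}|x-y|^p\,d\pi\ge t-t_0-\zeta .$$

**PROOF.** Assertion (i) follows from (2.23). Suppose that (ii) fails with conditional probability bounded below along a subsequence. Let $A_n$ be the event that $T_n\ge t$ and (ii) fails. Put $a_0=I(t)$, so that

$$t-t_0=C_*(a_0/f_0)^{p/d}a_0 .$$

Along the subsequence, $\mathbb P(A_n)\ge e^{-(a_0+o(1))v_n}$. So the argument of Section 2.5 applies for every $a>a_0$.

In that argument take $r$ comparable to $r_n$, with $\sqrt d\,r<r_n$. By (2.1), $(\tau/w)^{s/d}=1/\ell$. We can therefore choose $K_n=o(\tau/w)$ satisfying (2.20). Then (2.19) and (2.21) give

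$$t-t_0\le\sum_QV(u^Q)+C\gamma+o(1). \tag{3.1}$$

Let $P$ be a cube maximizing $b_Q/f_Q$. Since $\sum_Qb_Q\le a$, (2.22) and (3.1) imply

$$C_*(a_0/f_0)^{p/d}a_0\le C_*(b_P/f_P)^{p/d}a+C\gamma+o(1).$$

But $b_P\le a$ and $f_P\ge f_0$. So if we take $a$ close to $a_0$, then $\gamma$ small, then $n$ large, the numbers $b_P$ and $f_P$ are as close as we wish to $a_0$ and $f_0$. By (2.22), the other cubes contribute at most $\Gamma(a-b_P)^{1+p/d}+o(1)$ to (3.1). We may thus assume that

$$f_P\le f_0+\zeta,\qquad V(u^P)\ge t-t_0-\zeta/2 .$$

It remains to replace the shift $g_n$ by the sample itself. We have $|u^P|\le|u_n|$ and

$$|\partial_zu^P|\le|\partial_zu_n|+C_\gamma|u_n''|\,|z|/r,$$

so $u^P\in C\mathfrak F_n$. When we apply (2.8) to $u^P$, the function $G$ can be taken to vanish outside the $\varepsilon$-neighbourhood of $P$. Hölder's inequality gives

$$|(L_n^Y-\mu)(u^P)|\le C\varepsilon\,\|N_n\|_{2p}\,r^{d/(2p)}=o(\tau).$$

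Since the norm in (2.10) is $o(\tau)$ for our outcome, it follows that

$$\tau^{-1}(L_n^X-\mu)(u^P)-\mu(D_\tau u^P)=V(u^P)+o(1).$$

Finally, let $\pi$ be any coupling of $\mu$ and $L_n^X$. The quantity $\tau^{-1}(u^P(y)-u^P(x))$ vanishes unless $x$ or $y$ lies in $P$, and it is always at most $D_\tau u^P(x)+\tau^{-p}|x-y|^p$. Integrating against $\pi$,

$$\tau^{-p}\int_{\{x\in P\text{ or }y\in P\}}|x-y|^p\,d\pi\ge V(u^P)-o(1)\ge t-t_0-\zeta$$

for large $n$. The ball of radius $r_n$ centred at a point of $\overline P$ where $f=f_P$ contains $P$. So (ii) holds for a configuration in $A_n$, a contradiction. $\square$

## Concluding remarks

(i) The quantities $\beta$ and $C_*$, and the function $H$ under (S1), are characterized here by variational problems, which we have not solved in closed form. In particular, we have not determined whether the best profile in (1.6) is a deficit or a surplus of points, nor which of the two mechanisms prevails at $p=p_*$ for a given density.

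(ii) Under (S1), (2.2) shows that deviations below $t_0$ are negligible at speed $v_n$. We do not determine their exact order.

(iii) The assumption $d\ge3$ is needed for the geometric series in Lemma 2 and for the existence of schemes with finite moments. On a domain with boundary a defect could also sit at the boundary, and we expect the constant $\Gamma$ to change. That case is not treated here.
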